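\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\lc}{lc}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cK{\mathcal{K}}
\def\cX{\mathcal{X}}
\def\fp{\mathfrak{p}}
\def\mR{\mathbb{R}}
\def\mE{\mathbb{E}}
\def\norm#1{\|#1\|}
\def\fprod#1{\langle#1\rangle}

\title{\Large\bfseries Optimal Pass--Memory Trade-offs for Variance Reduction on Submanifolds of Positive Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
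\maketitle

\begin{abstract}
We determine how much is gained by repeated passes over the data in heavy-tailed maximum likelihood estimation, a standard application of Riemannian variance reduction. The objective is an average of $N$ terms $\log(a_i^\top Xa_i)$ on a totally geodesic submanifold of the $d\times d$ positive definite matrices. In one pass we construct a reweighted subsample whose gradient error, at every point of the submanifold, is a small fraction of the change in the true gradient since the snapshot, plus a rounding term. For the Student's t-likelihood and Tyler's M-estimator, this yields a point with gradient norm at most $\epsilon$ after $P$ passes while storing $\epsilon^{-2/P}\poly(d,\log(N/\epsilon))$ data points. The bound does not depend on the conditioning, the initial gap, or the distance to a solution. It extends to every totally geodesic submanifold, up to a factor that depends only on the submanifold. We prove that the exponent $2/P$ is optimal for every $P$ among randomized algorithms whose memory is polynomial in the dimension. In contrast, on the submanifold of Kronecker products the optimal exponent is $2$ for every $P$, so no fixed number of passes improves on a single one.
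\end{abstract}

\section{Introduction}\label{sec:intro}
Let $a_1,\dots,a_N\in\mR^d$ be nonzero, with $N,d\geq2$. Let $\cM$ be a complete totally geodesic submanifold of the positive definite matrices under the affine-invariant metric. We consider the finite-sum problem
\begin{equation}\label{eq:main}
\min_{X\in\cM}\ F(X)=\frac1N\sum_{i=1}^N\log(a_i^\top Xa_i).
\end{equation}
A variance-reduced method works in epochs. It reads all the data at a snapshot, and then relies on a subsample until the next snapshot. We ask how many epochs, and how large a subsample, are needed to bring the Riemannian gradient norm down to $\epsilon$. The following two examples turn out to have very different answers.

\paragraph{Example~1 (Student's t-distribution and Tyler's M-estimator)}
The inverse scale matrix of a centered t-distribution on $\mR^p$ with $\nu>0$ degrees of freedom is estimated by minimizing
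\begin{equation}\label{eq:student}
L(Y)=\frac1N\sum_{i=1}^N\log\Big(1+\frac{y_i^\top Yy_i}{\nu}\Big)-\frac{\log\det Y}{p+\nu},\qquad Y\succ0.
\end{equation}
This is \eqref{eq:main} with $a_i=(y_i/\sqrt\nu,1)$ and $X=(\det Y)^{-1/(p+\nu)}\diag(Y,1)$. On the manifold $\cP_d=\{X\succ0:\det X=1\}$, problem \eqref{eq:main} defines Tyler's M-estimator \cite{tyler}. It is also the problem of computing a Forster transform, and of estimating the location and scatter of a Cauchy distribution on $\mR^{d-1}$ \cite{ktv}.

\paragraph{Example~2 (Kronecker-structured scatter)}
When the observations are $p_1\times p_2$ matrices, it is common to model their rows and columns separately. The corresponding robust estimator \cite{wiesel,st} solves \eqref{eq:main} with $d=p_1p_2$ on
\[
\cK_{p_1,p_2}=\{X_1\otimes X_2:\ X_1\in\cP_{p_1},\ X_2\in\cP_{p_2}\}.
\]

\subsection{Related Work}
The stochastic variance-reduced gradient method \cite{jz} was carried to manifolds in \cite{zrs,skm}. Building on \cite{zxg}, Zhang and Davanloo Tajbakhsh \cite{zd} developed a second-order version, R-SVRC, with \eqref{eq:student} as its leading application. Their method uses the full Hessian at the snapshot to correct the sampled gradient, which makes the error quadratic in the distance from the snapshot. For epochs of length $T$ and a fixed regularization parameter, their analysis requires $O(\Delta_F\epsilon^{-3/2}/T)$ epochs of order $T^5$ samples each, where $\Delta_F$ is the initial gap. That quadratic error bound is the starting point of this paper.

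For general Euclidean finite sums with Lipschitz Hessians, the number of second-order oracle calls needed for a small gradient is now known to scale as $N^{3/4}\epsilon^{-3/2}$ \cite{wu}; see also \cite{ekz,ptj}. On Hadamard manifolds, curvature enters the oracle complexity even of geodesically convex problems \cite{cb}. These results treat each component as a black box. In \eqref{eq:main}, one data point reveals an entire component, so the relevant resources are passes and memory.

Methods designed for Example~1 include fixed-point, partial Newton and Frank--Wolfe iterations \cite{tyler,fm,dns,dg}. They read the data in every iteration, and their rates depend on the data. The Newton method of \cite{jlt} runs in almost linear time on well-conditioned inputs, but it maintains $N$ variables and its cost grows with the logarithm of a condition number. The algorithms of \cite{dtk,dr} do not depend on conditioning, but their iteration bounds are polynomial in $N$. Uniform sampling reaches accuracy $\epsilon$ in one pass with $\epsilon^{-2}\poly(d)$ points. We know of no earlier worst-case bound with a smaller exponent for any constant number of passes.

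For selection among $N$ numbers in $P$ passes, memory of about $N^{1/P}$ is sufficient \cite{mp} and necessary \cite{gm}. Trade-offs for linear programming appear in \cite{cc,akz}, where the number of passes grows with the dimension. Since the univariate Cauchy scale estimate is a smoothed median, one might expect the exponent $1/P$ in Example~1. The correct exponent is twice as large.

\subsection{Contributions}
The results of this paper are as follows.
(i) We construct, in one pass, a variance-reduced model that is accurate on the whole of $\cM$, so that an epoch may travel arbitrarily far; see Theorem~\ref{thm:model}.
(ii) We deduce that $P$ passes and $\kappa^{2-2/P}\epsilon^{-2/P}\poly(d,\log(NP/\epsilon))$ stored points suffice whenever $F$ is bounded below; see Theorem~\ref{thm:upper}. The constant $\kappa$ depends only on $\cM$ and is at most $d^{3/2}$ in Example~1.
(iii) We prove lower bounds against all randomized algorithms; see Theorem~\ref{thm:lower}. Together these results show that the optimal $P$-pass exponent is exactly $2/P$ in Example~1 and exactly $2$ in Example~2; see Corollary~\ref{cor:exponents}.

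Several ingredients come from earlier work. Lemma~\ref{lem:disp} adapts the majorization argument of Hamilton and Moitra \cite{hm}. The model uses the peeling of small dominating sets \cite{vx}, Carath\'eodory's theorem applied to groups of points \cite{ll,mjf}, and merge-and-reduce \cite{cm}. The lower bounds reduce from pointer chasing \cite{nw,gm}, and they exploit the large discrepancy of boxes in high dimension, a phenomenon studied in \cite{cl}.

\subsection{Preliminaries and Notation}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean, Frobenius and Riemannian norms, and $[Y,Z]=YZ-ZY$. After a change of coordinates, $I\in\cM$. By a theorem of Mostow \cite{mostow}, the complete connected totally geodesic submanifolds through $I$ are the sets $\cM=\exp(\fp)$, where $\fp$ is a space of symmetric matrices with $[[\fp,\fp],\fp]\subseteq\fp$. Such a set satisfies $XYX\in\cM$ for all $X,Y\in\cM$.

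For invertible $g$, put $g\cdot u=gu/\norm{gu}$. Given a snapshot $\hat X\in\cM$, we represent the data by the unit vectors $u_i=\hat X^{1/2}\cdot a_i$. A \emph{weighting} $\mu$ assigns weights $c_i\geq0$ to the data. We write $\mu[f]=\sum_ic_if(u_i)$ and $F_\mu(X)=\sum_ic_i\log(a_i^\top Xa_i)$.

Every $X\in\cM$ equals $\hat X^{1/2}g^2\hat X^{1/2}$ for a unique $g\in\cM$. The geodesics through $X$ are $t\mapsto\hat X^{1/2}ge^{tZ}g\hat X^{1/2}$ with $Z\in\fp$, and they have speed $\norm Z$. Along such a geodesic, $F_\mu$ equals a constant plus $\mu[\log((g\cdot u)^\top e^{tZ}(g\cdot u))]$. Hence the gradient of $F_\mu$ at $X$, carried to $\hat X$ by the parallel transport $\Gamma_X^{\hat X}$, is represented isometrically by
\begin{equation}\label{eq:grad}
G_\mu(g)=\mathrm{Proj}_{\fp}M_\mu(g),\qquad M_\mu(g)=\mu\big[(g\cdot u)(g\cdot u)^\top\big].
\end{equation}
If $\norm Z=\norm v=1$, then $\log(v^\top e^{tZ}v)$ is the cumulant generating function of a random variable with values in $[-1,1]$. The restriction $\varphi$ of $F$ to a unit-speed geodesic therefore satisfies
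\begin{equation}\label{eq:smooth}
0\leq\varphi''\leq1,\qquad|\varphi'''|\leq2\varphi''.
\end{equation}
In particular, a point with gradient norm at most $\epsilon$ is also $(\epsilon,\sqrt\epsilon)$-second-order stationary in the sense of \cite{zd}.

\begin{assumption}\label{ass}
The function $F$ is bounded below on $\cM$.
\end{assumption}
This is our only assumption on the data. By \eqref{eq:smooth}, a unit gradient step decreases $F$ by at least $\norm{\grad F}^2/2$. Assumption~\ref{ass} therefore implies $\inf_{\cM}\norm{\grad F}=0$.

\begin{definition}[$P$-pass algorithm]\label{def:alg}
A $P$-pass algorithm with $S\geq1$ bits reads $a_1,\dots,a_N$ in order $P$ times and carries at most $S$ bits from one item to the next. Its random bits, its position in the stream, and all computation are free. It has accuracy $\epsilon$ if, on every input satisfying Assumption~\ref{ass}, it outputs $X\in\cM$ with $\norm{\grad F(X)}\leq\epsilon$ with probability at least $2/3$.
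\end{definition}
Finite-precision versions of double-loop methods such as R-SVRC fit this definition with one pass per epoch, because the minibatches can be collected while the full gradient is computed.

\begin{definition}[Spread constant]\label{def:spread}
A number $\kappa\geq1$ is a spread constant of $\cM$ if for every $H\in\fp$ there is $W\in\fp$ with $\norm W\leq\kappa$ such that $W$ has the same eigenspaces as $H$, in the same order, and distinct eigenvalues of $W$ differ by at least $1$.
\end{definition}

\section{Proposed Algorithm}\label{sec:alg}
Each epoch of Algorithm~\ref{alg} replaces the data by a sparse weighting and solves the resulting small instance inexactly. The weighting is built by two procedures, which use the following notions.

\begin{definition}[Clusters and skeletons]
Let $\rho=(2d)^{-1/2}$. To cluster a finite family of unit vectors, scan it in order. Assign $u$ to the first existing center $b$ with $|\fprod{u,b}|\geq\rho$, and make $u$ a new center if there is none. A skeleton of the family consists of the centers and, from each cluster, a basis of its span in which every member of the cluster has coefficients in $[-2,2]$.
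\end{definition}
A basis of maximum volume has this property by Cramer's rule, and a suitable basis can be found in polynomial time \cite{knuth}. If there are $k$ centers, their Gram matrix has squared norm at least $k^2/d$ and at most $k+k^2/(2d)$. Thus $k\leq2d$, and a skeleton has at most $3d^2$ points.

\paragraph{Thinning.} Put $D=2d\binom{d+3}{4}$ and $K=2(D+1)$. The input consists of $n$ points with weights in an interval $[w,2w)$.
\begin{enumerate}
\item Set aside a skeleton of the points, then a skeleton of the remaining points, and so on, $\lfloor n/(6d^2)\rfloor$ times. At least $n/2$ points remain.
\item Choose a set $C$ of $K\lfloor n/(2K)\rfloor$ remaining points and cluster it. Independently, split $C$ uniformly at random into $K$ groups of equal size.
\item Let $m_k\in\mR^D$ list, for each cluster and each monomial of degree four, the weighted sum of that monomial over the points of the cluster that lie in group $k$. By Carath\'eodory's theorem, find a probability vector $\lambda$ with at most $K/2$ nonzero entries such that $\sum_kK\lambda_km_k=\sum_km_k$.
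\item Multiply the weights in group $k$ by $K\lambda_k$. All weights outside $C$ stay the same.
\end{enumerate}
Thinning preserves the weighted sum of every quartic form on every cluster. In particular, it preserves the total weight, and the gradient and Hessian at the snapshot.

\paragraph{The procedure $\mathrm{Model}(\hat X,\delta,\tau,\eta)$.} With a large absolute constant $C_0$, put
\[
T=7\lceil\log_2N\rceil,\quad J=\Big\lceil\log_2\frac{2(T+1)N}{\tau}\Big\rceil,\quad n_0=\Big\lceil C_0d^{19}\Big(\frac{2T}{\delta}\Big)^2\log\frac{N^2}{\eta}\Big\rceil,\quad B=2(J+1)n_0.
\]
All weights start at $1/N$. At the start and after each thinning, they are rounded down to multiples of $2^{-J}$, and points of weight zero are discarded. The weights thus lie in $J+1$ dyadic classes. A \emph{round} on a set of points thins every class that has at least $n_0$ of them.

Place the data at the leaves of a balanced binary tree, and evaluate the tree from left to right as the data arrive. Each internal node takes the union of the outputs of its children and applies rounds until at most $B$ points remain. At the root, add all the weight lost by rounding to $a_1$ and return the result.

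\begin{algorithm}[H]
\caption{Riemannian Global Variance Reduction}\label{alg}
\begin{algorithmic}[1]
\REQUIRE number of passes $P$, spread constant $\kappa$, accuracy $\epsilon$, failure probability $\eta$.
\STATE If $\kappa\epsilon>1$, reset $P=1$ and $\kappa=1$
\STATE Set $q=(\kappa\epsilon)^{1/P}$, $\Lambda_k=q^k/\kappa$, $\delta=q/(128\kappa d^{3/2})$, $\tau=2\kappa\delta\epsilon$, and $X_0=I$
\FOR{$k=1,\dots,P$}
\STATE Compute $\mu_k=\mathrm{Model}(X_{k-1},\delta,\tau,\eta/P)$ in one pass
\STATE Using only $\mu_k$, choose $X_k\in\cM$ with $\norm{\grad F_{\mu_k}(X_k)}\leq\Lambda_k/4$
\ENDFOR
\RETURN $X_P$
\end{algorithmic}
\end{algorithm}

\section{Displacement Bounds on Submanifolds}\label{sec:disp}
The distance from a snapshot to a solution can be arbitrarily large, even when the gradient at the snapshot is tiny. We therefore measure a step by how far it moves the normalized data. For $g\succ0$ and a unit vector $u$, define the \emph{displacement}
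\[
\theta_g(u)=\norm{g\cdot u-u}.
\]
Since $u^\top gu>0$, we have $\theta_g^2\leq2$. The first two lemmas bound the mean squared displacement by the change in the gradient.

\begin{lemma}\label{lem:spread}
Every $\cM$ has a finite spread constant. If $\fp+\mR I$ is closed under squaring and $\fp$ contains no definite matrix, then $d^{3/2}$ is a spread constant.
\end{lemma}
\begin{proof}
Let $\mathfrak a\subseteq\fp$ be a maximal subspace of commuting matrices. Choose a generic $A\in\mathfrak a$, so that every element of $\mathfrak a$ is a polynomial in $A$. The orthogonal matrices $O$ with $O\fp O^\top=\fp$ form a compact group. Given $H\in\fp$, let $H'=OHO^\top$ maximize $\fprod{H',A}$ over this group. The matrix $\Xi=[A,H']$ is skew-symmetric and $[\Xi,\fp]\subseteq\fp$, so $e^{t\Xi}$ belongs to the group. Optimality gives $0=\fprod{[\Xi,H'],A}=\norm\Xi^2$. Thus $H'$ commutes with $\mathfrak a$, and $H'\in\mathfrak a$.

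It therefore suffices to consider $H\in\mathfrak a$. In a common eigenbasis of $\mathfrak a$, the diagonal entries have only finitely many orderings, with ties allowed. For each ordering that occurs, fix one representative and scale it so that its nonzero gaps are at least $1$. This proves the first claim.

Under the additional hypotheses, $\fp+\mR I$ contains every polynomial in $H$. Let $W_0$ be the polynomial in $H$ that replaces its $k$ distinct eigenvalues by $0,\dots,k-1$ in order. Write $W_0=W+cI$ with $W\in\fp$. Since $W$ is not definite, $0\leq c\leq k-1$, and so $\norm W\leq d^{3/2}$.
\end{proof}

\begin{remark}\label{rem:examples}
The second claim covers $\cP_d$, and its submanifolds of matrices that are invariant under a group of orthogonal transformations. It also covers \eqref{eq:student}, for which $\fp=\{\diag(Z,z):\tr Z+\nu z=0\}$. The substitution in Example~1 has differential $Z\mapsto\diag(Z,0)-\frac{\tr Z}{p+\nu}I$, of norm at most $3$. Hence $\norm{\grad L}\leq3\norm{\grad F}$.
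\end{remark}

\begin{lemma}\label{lem:disp}
If $\kappa$ is a spread constant, then for every weighting $\mu$ and every $g\in\cM$,
\[
\mu[\theta_g^2]\leq2\kappa\,\norm{G_\mu(g)-G_\mu(I)}.
\]
\end{lemma}
\begin{proof}
Take $W$ from Definition~\ref{def:spread} for $H=\log g$, with distinct eigenvalues $w_1>\dots>w_k$. For a unit vector $u$ and $v=g\cdot u$, let $p_j$ and $q_j$ be the squared norms of the components of $u$ and $v$ in the $j$th eigenspace. Then $q_j=r_jp_j$ for a decreasing positive sequence $r_j$, and both $(p_j)$ and $(q_j)$ sum to $1$. It follows that $s_j=\sum_{i\leq j}(q_i-p_i)\geq0$ for all $j$. Consequently,
\[
\theta_g(u)^2=\sum_j(\sqrt{q_j}-\sqrt{p_j})^2\leq\sum_j|q_j-p_j|\leq2\sum_{j<k}(w_j-w_{j+1})s_j=2(v^\top Wv-u^\top Wu).
\]
Summing with the weights and using $W\in\fp$ gives $\mu[\theta_g^2]\leq2\fprod{G_\mu(g)-G_\mu(I),W}$.
\end{proof}

The next two lemmas hold for every $g\succ0$, however large its condition number.

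\begin{lemma}\label{lem:skeleton}
(a) If $u,b$ are unit vectors with $|\fprod{u,b}|\geq\rho$ and $\theta_g(u),\theta_g(b)\leq\vartheta\leq\rho/4$, then $|\norm{gu}/\norm{gb}-1|\leq4\vartheta/\rho$.

(b) If $Q$ is a skeleton of a family $U$, then $\max_U\theta_g^2\leq800d^3\max_Q\theta_g^2$.
\end{lemma}
\begin{proof}
Symmetry of $g$ gives $\norm{gu}\fprod{g\cdot u,b}=\norm{gb}\fprod{u,g\cdot b}$. Both inner products are within $\vartheta$ of $\fprod{u,b}$. Their ratio is therefore within $2\vartheta/(\rho-\vartheta)$ of $1$, which proves (a).

For (b), let $\vartheta=\max_Q\theta_g$. If $\vartheta>\rho/4$, the claim follows from $\theta_g^2\leq2$. Otherwise, consider a cluster with center $b$ and put $E=g/\norm{gb}-I$. By (a), each basis vector $v$ of the cluster satisfies $\norm{Ev}\leq4\vartheta/\rho+\vartheta\leq5\vartheta/\rho$. By linearity, every member $u$ satisfies $\norm{Eu}\leq10d\vartheta/\rho$. As $g\cdot u$ is the normalization of $u+Eu$, we get $\theta_g(u)\leq2\norm{Eu}\leq20d\vartheta/\rho$.
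\end{proof}

For a symmetric matrix $Z$ with $\norm Z\leq1$, and a point $u$ in a cluster with center $b$, write
\[
\psi(u)=(g\cdot u)^\top Z(g\cdot u),\qquad x(u)=\norm{gu}^2/\norm{gb}^2-1.
\]
The following lemma plays the role of the Hessian correction in \cite{zxg,zd}. Its remainder is quadratic in the displacement, where theirs is quadratic in the distance.

\begin{lemma}\label{lem:quartic}
Let $C$ be a clustered family and $\vartheta=\max_C\theta_g$. For at least one of $f=\psi$ and $f=\psi x^2$, the function $\psi-f$ agrees with a quartic form on each cluster, and $\max_C|f|\leq288d\vartheta^2$.
\end{lemma}
\begin{proof}
If $\vartheta>\rho/4$, take $f=\psi$ and note that $|\psi|\leq1\leq32d\vartheta^2$. Otherwise Lemma~\ref{lem:skeleton}(a) gives $|x|\leq12\vartheta/\rho$, so $|\psi x^2|\leq288d\vartheta^2$. On the cluster with center $b$,
\[
\psi-\psi x^2=\psi(1+x)(1-x)=\frac{u^\top gZgu}{\norm{gb}^2}\Big(2\norm u^2-\frac{\norm{gu}^2}{\norm{gb}^2}\Big),
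\]
which is a quartic form in $u$.
\end{proof}

\section{Complexity Analysis of the Proposed Algorithm}\label{sec:upper}
We use two standard facts. First, $k\geq v$ real polynomials of bounded degree in $v$ variables take at most $(O(k))^v$ sign patterns \cite{warren,pr}. Second, in a uniform sample of $m$ elements drawn without replacement, the proportion of a fixed subset differs from its true proportion by more than $\beta$ with probability at most $2e^{-2m\beta^2}$ \cite{hoeffding}.

\begin{lemma}\label{lem:thin}
Let $\delta_0,\eta_0\in(0,1)$. Suppose that $\mu$ has $n$ points with weights in $[w,2w)$, where $C_0d^{19}\delta_0^{-2}\log(N/\eta_0)\leq n\leq N$. Thinning returns a weighting $\mu'$ with at most $4n/5$ points. With probability at least $1-\eta_0$, simultaneously for all $g\succ0$,
\[
\norm{M_{\mu'}(g)-M_\mu(g)}\leq\delta_0\,\mu[\theta_g^2],\qquad\mu'[\theta_g^2]\leq(1+\delta_0)\,\mu[\theta_g^2].
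\]
\end{lemma}
\begin{proof}
Let $m=\lfloor n/(2K)\rfloor$ be the group size, and note that $K=O(d^5)$. At least $Km/2\geq n/5$ points are removed.

Put $\vartheta=\max_C\theta_g$. Step~1 sets aside at least $n/(12d^2)$ disjoint skeletons, each of a family containing $C$. By Lemma~\ref{lem:skeleton}(b), each of them has a point with $\theta_g^2\geq\vartheta^2/(800d^3)$. Hence, for every $g$,
\begin{equation}\label{eq:peel}
nw\vartheta^2\leq9600d^5\mu[\theta_g^2].
\end{equation}

Consider the sets $\{i\in C:c_if(u_i)>t\}$, where $f$ is $\psi$, $\psi x^2$ or $\theta_g^2$, and $(g,Z,t)$ varies. Membership of $i$ is determined by the signs of at most two polynomials of bounded degree in these at most $2d^2$ variables. For the first two functions, clear the positive denominators. For the third, the condition is $2c_i>t$ and $(2c_i-t)^2\norm{gu_i}^2>4c_i^2(u_i^\top gu_i)^2$. There are therefore $N^{O(d^2)}$ such sets.

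Let $\beta=\delta_0/(6\cdot10^6d^6)$. For $C_0$ large, $2KN^{O(d^2)}e^{-2m\beta^2}\leq\eta_0$. Thus, with probability at least $1-\eta_0$, the proportion of each such set in each group is within $\beta$ of its proportion in $C$. Let $\mu_{(k)}$ and $\mu_C$ be the restrictions of $\mu$ to group $k$ and to $C$. Integrating over $|t|\leq2w\max_C|f|$ and using $Km\leq n/2$ gives
\[
\big|K\mu_{(k)}[f]-\mu_C[f]\big|\leq2\beta nw\max_C|f|\qquad\text{for all }k.
\]
The same bound holds for every convex combination of the groups, and hence for $|\mu'[f]-\mu[f]|$. By \eqref{eq:peel}, it is at most $\delta_0\mu[\theta_g^2]$ whenever $\max_C|f|\leq288d\vartheta^2$.

Taking $f=\theta_g^2$ proves the second inequality. For the first, take $f$ from Lemma~\ref{lem:quartic}. Thinning preserves the sum of $\psi-f$ over $C$, so $|\mu'[\psi]-\mu[\psi]|\leq\delta_0\mu[\theta_g^2]$. Maximizing over $Z$ completes the proof.
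\end{proof}

Our first main result shows that one pass gives a model that is valid on the whole submanifold.

\begin{theorem}\label{thm:model}
Let $\hat X\in\cM$ and $\delta,\tau,\eta\in(0,1)$, and let $\kappa$ be a spread constant. The procedure $\mathrm{Model}(\hat X,\delta,\tau,\eta)$ makes one pass and stores $O(d^{19}\delta^{-2}\log^5(N/(\tau\eta)))$ data points, each with a weight of $J+1$ bits. With probability at least $1-\eta$, its output $\tilde\mu$ satisfies, for all $X\in\cM$,
\begin{equation}\label{eq:model}
\norm{\grad F_{\tilde\mu}(X)-\grad F(X)}\leq2\delta\min\Big\{1,\ \kappa\,\norm{\Gamma_X^{\hat X}\grad F(X)-\grad F(\hat X)}\Big\}+\tau.
\end{equation}
\end{theorem}
\begin{proof}
If a node holds more than $B$ points, at least half of them lie in classes of size at least $n_0$. A round therefore removes at least a tenth of the points. Since $0.9^7<1/2$, each node performs at most seven rounds. At any time, $O(\log N)$ sets of at most $2B$ points are stored. This gives the memory bound.

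Apply Lemma~\ref{lem:thin} with $\delta_0=\delta/(2T)$ and $\eta_0=\eta/N$. There are at most $N$ thinnings, so all of them succeed with probability at least $1-\eta$. Group them by the height of the node and the number of the round. This gives $T$ stages, in each of which disjoint parts of the current weighting are thinned and rounded down. Let $\mu$ be the uniform weighting, $\mu^0$ its rounding, and $\mu^t$ the weighting after $t$ stages. For every $g\succ0$,
\[
\mu^{t+1}[\theta_g^2]\leq(1+\delta_0)\mu^t[\theta_g^2],\qquad\norm{M_{\mu^{t+1}}(g)-M_{\mu^t}(g)}\leq\delta_0\mu^t[\theta_g^2]+N2^{-J}.
\]
We have $(1+\delta_0)^T\leq2$. The total weight lost by rounding, and later restored, is at most $(T+1)N2^{-J}\leq\tau/2$. Summing over the stages yields
\[
\norm{M_{\tilde\mu}(g)-M_\mu(g)}\leq\delta\mu[\theta_g^2]+\tau.
\]
Now \eqref{eq:model} follows from \eqref{eq:grad}, the bound $\theta_g^2\leq2$, and Lemma~\ref{lem:disp}.
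\end{proof}

\begin{theorem}\label{thm:upper}
Let $\kappa$ be a spread constant of $\cM$, let $P\geq1$, and let $\epsilon,\eta\in(0,1)$. Under Assumption~\ref{ass}, with probability at least $1-\eta$, Algorithm~\ref{alg} returns a point with $\norm{\grad F}\leq\epsilon$. It makes at most $P$ passes and stores
\[
O\Big(d^{22}\,\kappa^{2-2/P}\,\epsilon^{-2/P}\,\log^5\frac{NdP}{\epsilon\eta}\Big)
\]
data points, each with a weight of $O(\log(Nd/\epsilon))$ bits.
\end{theorem}
\begin{proof}
Suppose first that $\kappa\epsilon\leq1$, so that $\Lambda_0\geq\dots\geq\Lambda_P=\epsilon$. Assume that \eqref{eq:model} holds in every epoch, which has probability at least $1-\eta$. Write $\gamma=\norm{\grad F}$, $\gamma_k=\norm{\grad F_{\mu_k}}$, and $\delta'=2\kappa\delta=q/(64d^{3/2})$.

We prove by induction that $\gamma(X_k)\leq\Lambda_k$ for $k\geq1$. In epoch $k$, for all $X\in\cM$,
\begin{equation}\label{eq:epoch}
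|\gamma_k(X)-\gamma(X)|\leq\delta'\gamma(X)+2\delta'\Lambda_{k-1}=\delta'\gamma(X)+\frac{\Lambda_k}{32d^{3/2}}.
\end{equation}
For $k=1$, this follows from the first term of the minimum in \eqref{eq:model}, because $2\delta=\delta'\Lambda_0$. For $k\geq2$, it follows from the second term and the induction hypothesis. Since $\inf\gamma=0$, we obtain
\begin{equation}\label{eq:feasible}
\inf\gamma_k\leq\Lambda_k/(32d^{3/2}).
\end{equation}
The point $X_k$ therefore exists. By \eqref{eq:epoch}, $(1-\delta')\gamma(X_k)\leq\Lambda_k/4+\Lambda_k/32$, which completes the induction.

The memory bound follows from Theorem~\ref{thm:model}, since $\delta^{-2}=O(d^3\kappa^{2-2/P}\epsilon^{-2/P})$ and $\tau\geq\epsilon^2/(64d^{3/2})$. The snapshot need not be stored, because a fixed rule recovers it from the previous weighting.

If $\kappa\epsilon>1$, the algorithm runs one epoch with $\kappa$ replaced by $1$. The analysis of the first epoch does not use Definition~\ref{def:spread}, so it still applies. The memory bound holds because $\epsilon^{-2}\leq\kappa^{2-2/P}\epsilon^{-2/P}$ in this case.
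\end{proof}

\begin{remark}\label{rem:time}
On $\cP_d$, the algorithm also needs only polynomially many arithmetic operations and square roots. A Cholesky factor may replace $\hat X^{1/2}$, as this only rotates the $u_i$. For the subproblem we use \cite[Theorem~2.4]{dr}. Given $n$ spanning vectors of total weight one, such that each subspace $V$ has weight at most $\dim V/d$, that theorem reaches gradient norm $\epsilon'$ in $\poly(n,d,\log(1/\epsilon'))$ operations.

To meet its hypothesis, pair the gradient at $X$ with the projection onto $X^{1/2}V$. By \eqref{eq:feasible}, this gives $\mu_k(V)\leq\dim V/d+\Lambda_k/(32d)$. Mix $\mu_k$ with a fraction $\Lambda_k/16$ of the uniform weighting on $2d$ vectors in general position. The mixture satisfies the hypothesis, and its gradient differs from that of $F_{\mu_k}$ by at most $\Lambda_k/8$. It remains to take $\epsilon'=\Lambda_k/8$.
\end{remark}

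\section{Lower Bounds}\label{sec:lower}
We encode a chain of $P$ table lookups in the minimizer of $F$. A table with $n$ entries is stored in data whose total weight is about $\sqrt n$ times the signal that it produces. On $\cP_d$, each table must be lighter than the preceding signal, so the chain is visible at accuracy about $n^{-P/2}$. On $\cK_{p_1,p_2}$, the signal can be amplified between tables, and accuracy about $n^{-1/2}$ is enough. Apart from $N,d,P,S$ and $\epsilon$, the parameters in this section are new.

\subsection{Pointer Chasing and Boxes}
Fix an even integer $r\geq2$ and let $\cX=(\{0,1\}^r)^r$. An element of $\cX$ has $r$ \emph{digits} in $\{0,1\}^r$. A \emph{box} is a set $B=B_1\times\dots\times B_r$ with $B_t\subseteq\{0,1\}^r$. Put
\[
n=|\cX|=2^{r^2},\quad m=r2^r,\quad\Omega=2^{r+1}\sqrt n,\quad R=r^2/2+3r+4,\quad Q=2^R\geq8m\Omega.
\]
Given $x_0\in\cX$ and maps $f_1,\dots,f_P:\cX\to\cX$, let $x_j=f_j(x_{j-1})$. The next lemma is a standard pointer-chasing bound in the style of \cite{nw,gm}. We include a proof of the form that we need.

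\begin{lemma}\label{lem:pointer}
Suppose that a randomized algorithm makes $P$ passes over the blocks $f_P,\dots,f_1,x_0$, carries $S\geq1$ bits between blocks, and outputs $x_P$ with probability at least $2/3$ on every input. Then $S\geq n/(6P^4r^2)$.
\end{lemma}
\begin{proof}
Draw the blocks independently and uniformly, call $x_0$ block $0$, and fix the best random bits. Let $Z_j$ consist of $x_0,\dots,x_{j-1}$ and the memory states at the ends of blocks in the first $j$ passes. Let $Y_j$ consist of $Z_{j-1}$ and the states in pass $j$ up to the end of block $j$. Specifying $Z_j$ or $Y_j$ imposes a separate condition on each block, so the blocks remain conditionally independent.

Let $\Delta_j$ be the expected total variation distance between the law of $x_j$ given $Z_j$ and the uniform law. Then $\Delta_0=0$. Passing from $Z_{j-1}$ to $Y_j$ adds conditions only on blocks $P,\dots,j$, so it does not change the law of $x_{j-1}$. Passing from $Y_j$ to $Z_j$ adds conditions only on blocks $j-1,\dots,0$, so it does not change the law of $f_j$. Let $t(Y_j,x)\in[0,1]$ be the distance of the law of $f_j(x)$ given $Y_j$ from uniform. Then
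\[
\Delta_j=\mE\,t(Y_j,x_{j-1})\leq\Delta_{j-1}+\frac1n\sum_x\mE\,t(Y_j,x)\leq\Delta_{j-1}+\Big(\frac1{2n}\sum_xI(f_j(x);Y_j)\Big)^{1/2},
\]
by the inequalities of Pinsker and Jensen. The values $f_j(x)$ are independent, so the sum of mutual informations is at most the entropy of $Y_j$. This is at most $P(P+1)S+Pr^2\leq3P^2r^2S$. The output is a function of $Z_P$, and therefore
\[
\frac23\leq\frac1n+\Delta_P\leq\frac1{16}+P\Big(\frac{3P^2r^2S}{2n}\Big)^{1/2}.
\]
The claim follows.
\end{proof}

\begin{lemma}\label{lem:boxes}
For every $A:\cX\to\{\pm1\}$, there are nonnegative integer multiples $\omega_B$ of $1/n$, indexed by boxes, such that $\sum_B\omega_B1_B=\sqrt n-A$ and $\sum_B\omega_B\leq\Omega$.
\end{lemma}
\begin{proof}
Write $A=\sum_y\hat A(y)\chi_y$ in the Walsh basis. The coefficients are multiples of $1/n$, and Parseval's identity gives $\sum_y|\hat A(y)|\leq\sqrt n$. We have
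\[
\sqrt n-A=\Big(\sqrt n-\sum_y|\hat A(y)|\Big)1_{\cX}+\sum_y\big(|\hat A(y)|-\hat A(y)\chi_y\big).
\]
Each term in the last sum is $2|\hat A(y)|$ times the indicator of a level set of $\chi_y$. The character $\chi_y$ is a product of $r$ signs, one for each digit. Its level sets are therefore disjoint unions of at most $2^r$ boxes.
\end{proof}

\subsection{The Hard Instances}
We treat $\cP_d$ (case T, for Tyler) and $\cK_{p_1,p_2}$ (case K) together. Set
\[
\text{case T: }\ w_j=Q^{-j},\ \lambda=1,\ K=14m;\qquad\text{case K: }\ w_j=1,\ \lambda=Q,\ K=14mRQ.
\]
Define levels by $\ell_P=2\log Q$ and $\ell_{j-1}=\lambda(\ell_j+2\log Q)$.

Each layer $j\in\{0,\dots,P\}$ has $m$ \emph{wires} $o=(j,t,v)$, where $1\leq t\leq r$ and $v\in\{0,1\}^r$. Let $s_o=1$ if the $t$th digit of $x_j$ is $v$, and $s_o=-1$ otherwise. For $j\geq1$, let $A_o(x)=1$ if the $t$th digit of $f_j(x)$ is $v$, and $A_o(x)=-1$ otherwise. Thus $s_o=A_o(x_{j-1})$. Let $\omega_{o,B}$ be the coefficients that Lemma~\ref{lem:boxes} gives for $A_o$. For a box $B$, put $T_j(B)=\{(j-1,t,v):v\notin B_t\}$. Then $x_{j-1}\in B$ if and only if all wires in $T_j(B)$ have sign $-1$.

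Every wire has an input variable $z_o$ and an output variable $z'_o$. For $o$ in layer $j$, define
\begin{align*}
\Psi_o&=2\log(1+e^{z_o-\ell_j})+2\log(1+e^{z_o+\ell_j})-2z_o+\Theta_o,\\
\Theta_o&=\begin{cases}-s_oz_o,&j=0,\\[2pt]-\sqrt n\,z_o+\sum_B\omega_{o,B}\log\big(e^{z_o}+\sum_{o'\in T_j(B)}e^{z'_{o'}}\big),&j\geq1.\end{cases}
\end{align*}
Let $\Psi=\sum_ow_j\Psi_o$, where $j$ always denotes the layer of $o$.

In case T, the function $\Phi$ is obtained from $\Psi$ by setting $z'_o=z_o$.

In case K, each wire has its own variables $\xi_0,\dots,\xi_R$ and $\zeta_0,\dots,\zeta_{R-1}$, with $\xi_0=z'_o$ and $\xi_R=z_o$. Put $\alpha_k=\zeta_k-\xi_k$ and $\beta_k=\xi_{k+1}-\xi_k-\zeta_k$. Then
\begin{equation}\label{eq:lever}
z_o/Q-z'_o=\sum_{k=0}^{R-1}2^{-k-1}(\alpha_k+\beta_k).
\end{equation}
Let $\lc(t)=\log(e^{t/2}+e^{-t/2})$. The function $\Phi$ is obtained from $\Psi$ by adding $Q\sum_k(\lc(\alpha_k)+\lc(\beta_k))$ for every wire. These terms act as a lever with ratio $Q$.

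\begin{lemma}\label{lem:decode}
In both cases $\Phi\geq0$. At any point where all partial derivatives of $\Phi$ have absolute value at most $w_P/24$, every $z_o$ has sign $s_o$.
\end{lemma}
\begin{proof}
The first three terms of $\Psi_o$ sum to at least $2|z_o|$. Let $M$ be the largest $|z'_{o'}|$ in layer $j-1$, or $0$ if $j=0$. In $\Theta_o$, bound the logarithm below by $z_o$ when $x_{j-1}\in B$, and by $-M$ otherwise. This gives $\Psi_o\geq|z_o|-\Omega M$. Since $w_{j+1}m\Omega\leq\lambda w_j/8$, we get
\[
\Psi\geq\sum_ow_j\big(|z_o|-\lambda|z'_o|/8\big).
\]
Thus $\Phi\geq0$ in case T. In case K, the same follows from \eqref{eq:lever} and $\lc(t)\geq|t|/2$.

Now consider a point as in the statement. Regarding $z$ and $z'$ as independent variables of $\Psi$, we have $0\leq\partial\Psi/\partial z'_o\leq\lambda w_j/8$. We claim that
\begin{equation}\label{eq:balanced}
|\partial\Psi_o/\partial z_o|\leq1/4,\qquad|z'_o-z_o/\lambda|\leq2.
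\end{equation}
In case T, this follows from $\partial\Phi/\partial z_o=w_j\,\partial\Psi_o/\partial z_o+\partial\Psi/\partial z'_o$.

In case K, differentiate $\Phi$ in the direction with entries $2^{i-R}$ at $\xi_i$ and $\zeta_i$. This direction fixes every $\alpha_k$ and $\beta_k$, and has $\ell_1$-norm at most $3$. Hence $|\partial\Psi_o/\partial z_o|\leq3/24+1/8=1/4$. Next use the direction with entries $2^{i-k-1}$ at $\xi_i$ and $\zeta_i$ for $i\leq k$, and zeros elsewhere. It has $\ell_1$-norm at most $2$. It changes $\beta_k$ at rate $-1$ and $z'_o$ at rate at most $1/2$, and it fixes $z_o$, all $\alpha_i$, and the other $\beta_i$. Hence $Q|\lc'(\beta_k)|\leq2/24+Q/16$. The derivative in $\zeta_k$ then gives $Q|\lc'(\alpha_k)|\leq3/24+Q/16\leq Q/8$. Since $\lc'(1)>1/8$, we have $|\alpha_k|,|\beta_k|\leq1$. Now \eqref{eq:lever} completes the proof of \eqref{eq:balanced}.

We show that $s_oz_o\geq\ell_j-2>0$ by induction on the layer. Fix all variables of $\Psi_o$ except $z_o$, and let $z_o$ range over $[-\ell_j+2,\ell_j-2]$. On this interval, the first three terms of $\Psi_o$ have total derivative of absolute value at most $2/(1+e^2)<1/4$. If $j\geq1$, the induction hypothesis and \eqref{eq:balanced} give, for each wire $o'$ of layer $j-1$,
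\[
s_{o'}z'_{o'}\geq\ell_j+2\log Q-4\geq\ell_j+\log(4m\Omega).
\]
The derivative in $z_o$ of the logarithm indexed by $B$ is therefore within $1/(4\Omega)$ of $1_B(x_{j-1})$. By Lemma~\ref{lem:boxes}, $|\partial\Theta_o/\partial z_o+s_o|\leq1/4$. This inequality is trivial for $j=0$. Thus $s_o\,\partial\Psi_o/\partial z_o\leq-1/2$ throughout the interval. As $\Psi_o$ is convex in $z_o$, the first inequality in \eqref{eq:balanced} forces $s_oz_o\geq\ell_j-2$.
\end{proof}

We next realize $\Phi$ on the diagonal matrices $D=\diag(e^h)\in\cM$, for which $\sum_\iota h_\iota=0$.

In case T, take $d=1+(P+1)m$, with one coordinate $*$ and one coordinate for each wire. Set $z_o=h_o-h_*$.

In case K, index the first factor by $*$ and all the $\xi$ variables, and the second factor by $*$ and all the $\zeta$ variables. Then $p_1,p_2\leq1+(P+1)m(R+1)$. Parametrize $D$ by $h_{kl}-h_{**}=\xi_k+\zeta_l$, where $\xi_*=\zeta_*=0$. Each of $z_o,z'_o,\alpha_k,\beta_k$ is a difference of two entries of $h$.

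In both cases, the variables of $\Phi$ are free coordinates on the diagonal matrices in $\cM$. Each coordinate direction has entries in $[-1,1]$, so its norm is at most $\sqrt d$.

\begin{lemma}\label{lem:realize}
There is a data set of $N\leq2(P+1)Kd^2n/w_P$ vectors with the following properties.

(a) It consists of $P+1$ blocks of a fixed common length, determined by $f_P,\dots,f_1,x_0$ respectively.

(b) For diagonal $D\in\cM$, we have $F(D)=\Phi/((P+1)Kd)$, and $\sum_i(D^{1/2}\cdot a_i)(D^{1/2}\cdot a_i)^\top$ is diagonal.

(c) Each coordinate vector makes up at least a fraction $1/(2d)$ of the data.
\end{lemma}
\begin{proof}
The terms of $\Phi$ that belong to layer $j$ depend only on $f_j$, or on $x_0$ if $j=0$. Their sum has the form
\[
\sum_ic_i\log\Big(\sum_\iota b_{i\iota}e^{h_\iota}\Big)+\sum_\iota c'_\iota h_\iota,\qquad c_i,b_{i\iota}\geq0.
\]
It is unchanged when a constant is added to all $h_\iota$, so $\sum_ic_i+\sum_\iota c'_\iota=0$. Each $|c'_\iota|$ is at most the sum of the absolute values of the coefficients of this layer in the definition of $\Phi$. The functions $w_j\Psi_o$ contribute at most $7m$ to this sum if $j=0$, and at most $w_jQ$ otherwise. The levers in case K contribute $2mRQ$. Thus $|c'_\iota|\leq K/2$.

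Add $K\sum_\iota h_\iota$, which vanishes on $\cM$. The linear part is then realized by the coordinate vectors $e_\iota$, with weights $K+c'_\iota\geq K/2$. For the $i$th logarithm, use the vectors $(\sigma_\iota\sqrt{b_{i\iota}})_\iota$, each with weight $c_i/H$. Here $\sigma$ runs over the rows of a Hadamard matrix of order $H\in[d,2d)$, restricted to $d$ columns. These vectors have equal norms under every diagonal scaling, and their off-diagonal second moments cancel.

The total weight of each layer is $Kd$, and all weights are integer multiples of $w_P/(nH)$. Repeating each vector accordingly gives the required data set.
\end{proof}

An algorithm need not output a diagonal matrix. The following lemma shows that this gives it no advantage.

\begin{lemma}\label{lem:flat}
The data of Lemma~\ref{lem:realize} satisfy Assumption~\ref{ass}. If $\norm{\grad F(X)}\leq\epsilon\leq1/(8d)$ and $D$ is the diagonal matrix in $\cM$ nearest to $X$, then $\norm{\grad F(D)}\leq5d\epsilon$.
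\end{lemma}
\begin{proof}
Let $X\in\cM$ be any nondiagonal point, and write $X=D^{1/2}e^{yZ}D^{1/2}$ with $y>0$, $Z\in\fp$ and $\norm Z=1$. By the choice of $D$, the matrix $Z$ is orthogonal to the diagonal matrices in $\fp$. For both manifolds, the diagonal part of an element of $\fp$ lies in $\fp$. Hence $Z$ has zero diagonal.

Let $\varphi(t)=F(D^{1/2}e^{tZ}D^{1/2})$. By Lemma~\ref{lem:realize}(b), $\varphi'(0)=0$. Convexity gives $F(X)\geq F(D)\geq0$, which proves the first claim. By Lemma~\ref{lem:realize}(c),
\[
\varphi''(0)\geq\frac1{2d}\sum_\iota\norm{Ze_\iota}^2=\frac1{2d}.
\]
By \eqref{eq:smooth}, $\varphi''(t)\geq e^{-2t}/(2d)$ for $t\geq0$. If $\norm{\grad F(X)}\leq\epsilon$, then $\epsilon\geq\varphi'(y)\geq(1-e^{-2y})/(4d)$, and so $y\leq4d\epsilon$. The gradient norm is $1$-Lipschitz by \eqref{eq:smooth}, which proves the second claim.
\end{proof}

\subsection{Optimal Exponents}

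\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds with $E(s)=2^{C\sqrt{\log s}}$. Let $P\geq1$ and $0<\epsilon\leq1/2$.

(i) Suppose that $s=\epsilon^{-2/P}\geq2$. For some $d\leq PE(s)$, every $P$-pass algorithm with accuracy $\epsilon$ on $\cP_d$ needs
\[
S\geq\frac{\epsilon^{-2/P}}{P^4E(s)}
\]
bits. This holds already for at most $\epsilon^{-3}$ integer vectors with entries bounded by $\epsilon^{-2}$.

(ii) Let $s=\epsilon^{-2}$. For some $p_1,p_2\leq PE(s)$, every $P$-pass algorithm with accuracy $\epsilon$ on $\cK_{p_1,p_2}$ needs
\[
S\geq\frac{\epsilon^{-2}}{P^{16}E(s)}
\]
bits. This holds already for at most $\epsilon^{-3}$ vectors with entries $0$ or $\pm2^k$, where $k$ is an integer of $O(P\log(1/\epsilon))$ bits.
\end{theorem}
\begin{proof}
For each even $r$, put
\[
\epsilon_r=\frac{w_P}{120(P+1)Kd^{5/2}}.
\]
Suppose that $\epsilon\leq\epsilon_r$, and run the algorithm on the data of Lemma~\ref{lem:realize}. If it succeeds, let $D$ be the diagonal matrix nearest to its output. By Lemma~\ref{lem:flat}, every partial derivative of $\Phi$ at $D$ is at most $(P+1)Kd\cdot\sqrt d\cdot5d\epsilon\leq w_P/24$ in absolute value. By Lemma~\ref{lem:decode}, the signs of the variables $z_o$ in layer $P$ determine $x_P$. This decoding does not use the data. Lemma~\ref{lem:pointer} therefore gives $S\geq n/(6P^4r^2)$.

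From the definitions, $Q=\sqrt n\,2^{O(r)}$. In case T, we have $d\leq P2^{O(r)}$, and hence
\[
n\leq\epsilon_r^{-2/P}\leq n2^{O(r)}.
\]
In case K, we have $p_1,p_2\leq P2^{O(r)}$, and hence
\[
n\leq\epsilon_r^{-2}\leq P^{12}n2^{O(r)}.
\]
If $\epsilon>\epsilon_2$, the claimed bounds are at most $1$ for large $C$. Otherwise choose the largest even $r$ with $\epsilon\leq\epsilon_r$. Then $n\leq s$, so $r\leq\sqrt{\log_2s}$. Replacing $r$ by $r+2$ multiplies $n$ by $2^{O(r)}$. Maximality thus gives $n\geq s2^{-O(r)}$ in case T and $n\geq sP^{-12}2^{-O(r)}$ in case K. Both memory bounds follow.

Finally, $N\leq n/\epsilon_r\leq\epsilon^{-3}$. All entries are $0$, $\pm1$ or $\pm e^{\pm\ell_j/2}$, and each $e^{\ell_j/2}$ is a power of two. In case T, $e^{\ell_j/2}\leq Q^{P+1}\leq\epsilon^{-2}$. Rescaling each vector makes it integral with the same bound and does not change $\grad F$. In case K, $\ell_0\leq2(P+1)Q^P\log Q$, which gives the bound on the exponents.
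\end{proof}

Suppose that data entries are floating-point numbers of $b$ bits. Define the \emph{$P$-pass exponent} of a family of problems as the infimum of those $c$ for which some $P$-pass algorithm has accuracy $\epsilon$ with $\epsilon^{-c}\poly(d,b,\log(N/\epsilon))$ bits. For \eqref{eq:student}, accuracy refers to $\norm{\grad L}$.

\begin{corollary}\label{cor:exponents}
Fix $P\geq1$. The $P$-pass exponent equals $2/P$ for Tyler's M-estimator, and for the Student's t-likelihood \eqref{eq:student} with any fixed integer $\nu\geq1$. It equals $2$ for the Kronecker-structured estimator.
\end{corollary}
\begin{proof}
The upper bound $2/P$ follows from Theorem~\ref{thm:upper} and Remark~\ref{rem:examples}. The upper bound $2$ is Theorem~\ref{thm:upper} with one pass, where $\kappa$ does not appear. In Theorem~\ref{thm:lower}, the quantities $d$, $b$, $\log N$ and $E(s)$ are all $\epsilon^{-o(1)}$ as $\epsilon\to0$. This gives the lower bounds on $\cP_d$ and $\cK_{p_1,p_2}$.

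It remains to reduce the problem on $\cP_p$ to \eqref{eq:student}. Repeat each $a_i$ exactly $p$ times and append $\nu N$ zero observations. For $Y\succ0$, put $X=Y/(\det Y)^{1/p}$. Then $L(Y)\geq\frac p{p+\nu}(F(X)-\log\nu)$, so $L$ is bounded below. With $u_i=Y^{1/2}\cdot a_i$ and $\pi_i=a_i^\top Ya_i/(\nu+a_i^\top Ya_i)$, the gradient of $L$ is represented by
\[
\frac p{p+\nu}\,G,\qquad G=\frac1N\sum_i\pi_iu_iu_i^\top-\frac Ip.
\]
Taking the trace gives $\frac1N\sum_i(1-\pi_i)\leq\sqrt p\,\norm G$. Since $\pi_i\leq1$,
\[
\norm{\grad F(X)}=\Big\|\frac1N\sum_iu_iu_i^\top-\frac Ip\Big\|\leq(1+\sqrt p)\norm G\leq(1+\sqrt p)(1+\nu)\norm{\grad L(Y)}.
\]
The reduction loses only a factor polynomial in $p$ in the accuracy, which does not affect the exponent.
\end{proof}

\section{Conclusions}\label{sec:conclude}
Matching second-order information at the snapshot, cluster by cluster, gives a variance-reduced model that is valid on an entire totally geodesic submanifold. For the Student's t-likelihood and Tyler's M-estimator, each pass then divides the gradient norm by the square root of the available memory, up to factors polynomial in the dimension and in logarithms. No algorithm achieves a better exponent. With a Kronecker constraint, further passes do not improve the exponent at all, so the dependence on the submanifold in Theorem~\ref{thm:upper} cannot be replaced by a polynomial in $d$.

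Three questions remain open. The polynomial in $d$ in the upper bound is large, and it would have to be reduced before the method is practical. The lower bounds use a dimension that grows as $\epsilon^{-o(1)}$, so they do not determine the exponent in a fixed dimension. Finally, we have bounded the arithmetic cost of the subproblem only on $\cP_d$.

\end{document}
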